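# Approximating Covering Linear Programs with Violations in Subexponential Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the time needed to approximate a covering linear program in $n$ variables when up to $k$ of its constraints may be violated. Qiu, Ahmed, Dey and Wolsey proved that solving this problem exactly is strongly $\mathcal{NP}$-hard. We assume that 3SAT with $N$ clauses has no randomized algorithm with running time $2^{O(N^{1-\delta})}$ for any $\delta>0$. We then show that, for all $\gamma,\tau<1$, even the ratio $\gamma\ln k$ cannot be reached in time $2^{k^\tau}$ times a polynomial. In contrast, a randomized algorithm reaches the ratio $1+\varepsilon$ in time $(1+1/\varepsilon)^k$ times a polynomial. More generally, fix $0<\gamma<1$ and $0<\nu\le1$, and consider instances with $\ln n\le k^\nu$. The critical exponent $\tau$ for the ratio $\gamma\ln k$ is then $\min\{1,1-\gamma+\nu\}$: every larger exponent is attained and, under the same assumption, no smaller one is.

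## 1 Introduction

In many covering models a solution is acceptable if it meets all but a few of the demands. Given rational vectors $c,a_1,\dots,a_m\ge0$ and an integer $k$, the *covering-type $k$-violation linear program* (CKVLP) of Qiu et al. [17] is

$$\begin{aligned} v^*=\min\quad & c^\top x\\ \text{s.t.}\quad & a_i^\top x\ge1\quad\text{for all but at most $k$ indices } i\in\{1,\dots,m\},\\ & x\in\mathbb R^n_+.\end{aligned}\tag{1}$$

It arises, for example, when a chance constraint $\mathbb P\{\tilde a^\top x\ge1\}\ge1-\epsilon$ with $\tilde a\ge0$ is replaced by $m$ samples, of which $k=\lfloor\epsilon m\rfloor$ may be ignored. With $e$ denoting the vector of ones, its usual mixed-integer formulation is

$$\min\{c^\top x:\ a_i^\top x+z_i\ge1\ \ \forall i,\ \ e^\top z\le k,\ \ x\in\mathbb R^n_+,\ z\in\{0,1\}^m\}.\tag{2}$$

Linear systems with violations and coefficients of either sign have long been known to be hard [3]. Qiu et al. [17, Theorem 1] showed that the covering case is strongly $\mathcal{NP}$-hard. Their theorem does not address approximate solutions or the amount of superpolynomial time required. Ahmed and Xie [1] obtained the ratio $k+1$ in polynomial time, and Jiang and Xie [12] proved the same ratio for another method. Xie and Ahmed [20] gave bicriteria algorithms, which may violate more than $k$ constraints. They also excluded constant ratios for a more general chance-constrained covering model.

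Trade-offs between time and ratio are known for set cover. With $m$ elements and unit costs, the ratio $1+\gamma\ln m$ is reachable in time $2^{m^{1-\gamma}}$ times a polynomial [6], and conditional lower bounds of a similar form hold [8]. We determine the corresponding trade-off for CKVLP and find that it has a different shape.

Let $L$ be the encoding length of the instance, and write $O^*(T)$ for $T\cdot L^{O(1)}$. An *$\alpha$-approximation* returns a feasible point of cost at most $\alpha v^*$, with probability at least $2/3$ if it is randomized. The ratio $\gamma\ln k$ is always meant for large $k$, since instances with bounded $k$ can be solved by enumeration. Our lower bounds rest on the following assumption.

**Hypothesis 1.** *There is no $\delta>0$ such that a bounded-error randomized algorithm decides 3SAT with $N$ clauses in time $2^{O(N^{1-\delta})}$.*

This assumption is stronger than $\mathcal P\ne\mathcal{NP}$. It is a randomized counterpart of the hypothesis SH, which [14] puts forward in place of the Exponential Time Hypothesis. We do not assume the latter.

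Our main result concerns fixed $\gamma\in(0,1)$ and $\nu\in(0,1]$, instances with $\ln n\le k^\nu$, and the exponent

$$\tau^*(\gamma,\nu):=\min\{1,\ 1-\gamma+\nu\}.\tag{3}$$

A $(\gamma\ln k)$-approximation with running time $O^*(2^{k^\tau})$ exists if $\tau>\tau^*$ (Theorem 7). Under Hypothesis 1, it does not exist if $\tau<\tau^*$ (Theorem 3). In particular, when $n$ is unrestricted, the exponent equals $1$ for every ratio from a fixed $1+\varepsilon$ up to $(1-\varepsilon)\ln k$. The gradual saving available for set cover disappears.

We first prove the lower bound (Section 2). We then give the two algorithms that match it. One deletes constraints at random according to their dual values (Section 3), and the other rounds a linear program over sparse vectors (Section 4).

The lower bound also applies to models that allow side constraints in (1). The algorithms are analyzed only for (1) itself.

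## 2 Difficulty of Approximating CKVLP

Each row of our instances is a sum of terms $y_r/r$ over a long range of integers $r$. A satisfying assignment makes all the terms of a row contribute, which gains a logarithmic factor. Without such an assignment, a row can essentially be satisfied only by one large term.

For the exponent (3) we must also keep the number of rows small. We therefore cut the range of $r$ into several *levels* and sample the rows of each level separately. Gaps between the levels prevent a solution from using the same weight profitably at two of them.

Several ingredients come from earlier work. Reductions from two-prover games to covering problems go back to [13, 9]. Packing many vertices of a game into one block is a form of Moshkovitz's fortification [15]. The harmonic weights reflect the logarithmic failure of the triangle inequality in weak $L^1$ [19], and many scales are also used in the hardness proof for unique coverage [7].

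### 2.1 An intermediate problem

> *Label Cover*: We are given a bipartite multigraph $(V,U,E)$ without isolated vertices, alphabets $\Sigma$ and $\Gamma$, and a possibly partial map $\pi_f:\Sigma\to\Gamma$ for each edge $f=(v_f,u_f)$. Labelings $\sigma:V\to\Sigma$ and $\beta:U\to\Gamma$ satisfy $f$ if $\pi_f(\sigma(v_f))=\beta(u_f)$. The *value* is the largest fraction of edges that can be satisfied simultaneously.

Let $\ell=\lceil\log_2N\rceil$. We use the main theorem of Moshkovitz and Raz with inverse polylogarithmic error.

**Proposition 1** ([16]). *For every constant $K$, a 3SAT formula with $N$ clauses can be transformed in time $2^{\ell^{O(1)}}$ into a Label Cover instance with*

$$|E|\le N^{1+o(1)},\qquad \ln|\Sigma|\le\ell^{O(1)},\qquad |\Gamma|\le\ell^{O(1)}.$$

*Its value is $1$ if the formula is satisfiable and at most $\ell^{-K}$ otherwise.*

Throughout this section $N$ is sufficiently large. Take $K=10$, and duplicate some edges once so that $Z:=|E|$ is a power of two. This at most doubles the value, so unsatisfiable formulas give value at most $\ell^{-9}$. We may assume that $|\Gamma|\ge2$.

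Let $\mu(u)=\deg(u)/Z$. For $P\subseteq U\times\Gamma$ and $v\in V$, define

$$\mu(P)=\sum_{(u,\beta)\in P}\mu(u),\qquad \varphi_P(v)=\max_{\sigma\in\Sigma}\ \mathbb P\{(u_f,\pi_f(\sigma))\in P\},$$

where $f$ is a uniformly random edge at $v$.

**Lemma 1.** *If the value is at most $\ell^{-9}$ and $\mu(P)\le\ell^4$, then $\bar\varphi:=\frac1Z\sum_{f\in E}\varphi_P(v_f)\le\ell^{-2}$.*

*Proof.* Give each $v$ a label $\sigma(v)$ attaining $\varphi_P(v)$. Then $(u_f,\pi_f(\sigma(v_f)))\in P$ for a fraction $\bar\varphi$ of the edges. Let $P_u=\{\beta:(u,\beta)\in P\}$ and $D=\ell^{13/2}$. At most a fraction $\ell^4/D$ of the edges have $|P_{u_f}|>D$.

Label each $u$ with a uniformly random element of $P_u$, or arbitrarily if $P_u$ is empty. The expected fraction of satisfied edges is at least $(\bar\varphi-\ell^4/D)/D$. Hence $\bar\varphi\le D\ell^{-9}+\ell^4/D=2\ell^{-5/2}\le\ell^{-2}$. □

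### 2.2 The construction

Fix a constant $\eta\in(0,1/7)$ and constant positive integers $h\ge2$, $J$, $\omega$ and $S$ with

$$S\ge hJ,\qquad S\ge\omega+h+1.\tag{4}$$

Let $Q$ be the least power of two with $Q\ge N^{1/\omega}$. Then $Z\le Q^{\omega+1}$, and every fixed power of $\ell$ is $o(Q)$. Set

$$s=Q^S,\qquad M=sQ^2,\qquad H=\lfloor(h-1)\ln Q\rfloor-1,\qquad b_j=Q^{h(j-1)}\quad(j=1,\dots,J+1).$$

For each level $j=1,\dots,J$, define the powers of two

$$B_j=b_{j+1}/Q,\qquad q_j=s/b_{j+1},\qquad d_j=Q\max\{1,Z/q_j\}.$$

The *ranks* of level $j$ are $R_j=\{b_j+1,\dots,B_j\}$. The sum $H_j=\sum_{r\in R_j}1/r$ lies between $\ln(B_j/(2b_j))$ and $\ln(B_j/b_j)$. Thus

$$H\le H_j\le2H,\qquad H=\Theta(\ell),\qquad q_jd_j=Q\max\{q_j,Z\}.\tag{5}$$

**Blocks.** There are $s$ *blocks*, and each has $d_j$ *slots* at level $j$. For each $j$, partition the blocks into $B_j$ *groups* of equal size. A group has $(s/B_j)d_j=Q^2\max\{q_j,Z\}$ slots at level $j$, which is a multiple of $Z$. Fill them with a uniformly random ordering of the appropriate number of copies of the list $(v_f)_{f\in E}$. Do this independently for all groups and levels.

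**Variables.** For each block $w$ and each assignment $\sigma$ of labels in $\Sigma$ to all the slots of $w$, there is a variable $x_{w,\sigma}$ of cost one. Write

$$x(w)=\sum_\sigma x_{w,\sigma},\qquad \bar x=\frac1s\sum_wx(w),\qquad \bar x_j=\frac1s\sum_{w:\ b_j<x(w)\le b_{j+1}}x(w).$$

Note that $\sum_j\bar x_j\le\bar x$.

**Probes.** A *probe* $\iota=(o,f)$ consists of a slot $o$ and an edge $f$ at the vertex stored in $o$. If $o$ belongs to the block $w$, define

$$y_\iota(\beta)=\sum_{\sigma:\ \pi_f(\sigma(o))=\beta}x_{w,\sigma}\quad(\beta\in\Gamma),\qquad\text{so that}\quad\sum_\beta y_\iota(\beta)\le x(w).\tag{6}$$

A *random probe* of a level-$j$ group is obtained by choosing a uniform level-$j$ slot of the group and then a uniform edge at its vertex. Its block is uniform in the group. Its edge $f$ is uniform in $E$, so $u_f$ has distribution $\mu$.

**Rows.** With the slots fixed, a *test* of level $j$ is drawn as follows.

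1. Draw $u$ from $\mu$.
2. Independently, assign distinct groups to the ranks $r\in R_j$, uniformly at random.
3. For each $r$, independently draw a random probe $\iota_r$ of its group, conditioned on $u_f=u$.

The test consists of the $|\Gamma|$ covering rows

$$\frac1H\sum_{r\in R_j}\frac{y_{\iota_r}(\beta)}{r}\ge1,\qquad\beta\in\Gamma.\tag{7}$$

Since $u_f$ has distribution $\mu$ in every group, each $\iota_r$ is distributed as a random probe of a uniformly chosen group. In particular, its block is uniform among all $s$ blocks.

The CKVLP instance consists of $M$ independent tests of each level, and at least $JM$ rows must be satisfied. Therefore

$$m=|\Gamma|JM,\qquad k=(|\Gamma|-1)JM,\qquad n=s\,|\Sigma|^{d_1+\dots+d_J}.\tag{8}$$

### 2.3 The gap

Call a block *$(j,P)$-bad* if the average of $\varphi_P$ over the vertices in its level-$j$ slots exceeds $2\ell^{-2}$.

**Lemma 2.** *Suppose that the formula is unsatisfiable. With probability $1-o(1)$, for all $j$ and all $P$ with $\mu(P)\le\ell^4$, fewer than $q_j$ blocks are $(j,P)$-bad.*

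*Proof.* Fix $j$, $P$ and a set of $q_j$ blocks, and consider the values of $\varphi_P$ in their $q_jd_j$ slots of level $j$. Within each group, these values form a sample without replacement from a population in $[0,1]$. By Lemma 1 the population has mean at most $\ell^{-2}$. Different groups are independent.

The moment generating function of a sum sampled without replacement is at most that of the sum sampled with replacement [10, Theorem 4]. Hoeffding's bound therefore applies, and all the chosen blocks are bad with probability at most

$$\exp(-2\ell^{-4}q_jd_j)=\exp(-2\ell^{-4}Q\max\{q_j,Z\}).$$

There are at most $2^{Z|\Gamma|}s^{q_j}\le\exp(\ell^{O(1)}\max\{q_j,Z\})$ choices of $P$ and the blocks. A union bound completes the proof. □

With the slots fixed, let $\Phi_j(x)$ be the expected number of rows of a level-$j$ test that $x$ satisfies. The next lemma shows that only blocks of weight between $b_j$ and $b_{j+1}$ are useful at level $j$.

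**Lemma 3.** *Suppose that the conclusion of Lemma 2 holds. Then, uniformly over $x\ge0$ with $\bar x\le JH$,*

$$\Phi_j(x)\le\frac{\bar x_j}{(1-\eta)H}+o(1)\qquad\forall\,j=1,\dots,J.$$

*Proof.* Fix $j$ and $x$. For a group $g$, let $\bar y_g(u,\beta)$ be the mean of $y_\iota(\beta)$ over a random probe of $g$ conditioned on $u_f=u$. Let $\bar y(u,\beta)$ be the average of these means over the groups. By (6),

$$\sum_{u,\beta}\mu(u)\,\bar y(u,\beta)\le\bar x=O(\ell).\tag{9}$$

Hence $P=\{(u,\beta):\bar y(u,\beta)>\ell^{-2}\}$ satisfies $\mu(P)\le\ell^4$.

Call a block $w$ *regular* if it is not $(j,P)$-bad and $x(w)\le b_{j+1}$. Given a test, let $Y_r(\beta)=y_{\iota_r}(\beta)/r$ if the block of $\iota_r$ is regular, and let $Y_r(\beta)=0$ otherwise. Put $Y(\beta)=\sum_rY_r(\beta)$. Every satisfied row $\beta$ is of at least one of the following types:

- (a) some probe of the test lies in a block that is not regular;
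- (b) $(u,\beta)\in P$ and $Y(\beta)\ge H$;
- (c) $Y_r(\beta)\ge(1-\eta)H$ for some $r$;
- (d) $(u,\beta)\notin P$, $Y(\beta)\ge H$, and $Y_r(\beta)<(1-\eta)H$ for all $r$.

*Claim a.* The expected number of rows of type (a) is at most $|\Gamma|(1+\bar x)/Q$.

*Proof of Claim a.* Fewer than $q_j$ blocks are bad, and at most $\bar xq_j$ blocks have $x(w)>b_{j+1}$. A test has at most $B_j$ probes, each in a uniform block. It therefore meets a block that is not regular with probability at most $B_j(1+\bar x)q_j/s=(1+\bar x)/Q$. Each test has $|\Gamma|$ rows. ♢

*Claim b.* The expected number of rows of type (b) is at most $4\bar x\ell^{-2}$.

*Proof of Claim b.* Let $w$ be regular and let $\sigma$ label its slots. Choose a uniform level-$j$ slot $o$ of $w$ and a uniform edge $f$ at its vertex. Since $w$ is not bad, $(u_f,\pi_f(\sigma(o)))\in P$ with probability at most $2\ell^{-2}$. Multiplying by $x_{w,\sigma}/(sr)$ and summing over regular $w$, all $\sigma$ and all $r\in R_j$ gives

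$$\mathbb E\sum_{\beta:\,(u,\beta)\in P}Y(\beta)\le2\ell^{-2}H_j\bar x.$$

Each row of type (b) contributes at least $H$ to this sum, and $H_j\le2H$. ♢

*Claim c.* The expected number of rows of type (c) is at most $\bar x_j/((1-\eta)H)$.

*Proof of Claim c.* All the probes $\iota_r$ have the same distribution. Let $\iota$ have this distribution, and let $w$ be its block. The expected number of pairs $(r,\beta)$ with $Y_r(\beta)\ge(1-\eta)H$ equals

$$\mathbb E\Big[\mathbf 1\{w\text{ regular}\}\cdot\big|\{(r,\beta)\in R_j\times\Gamma:\ y_\iota(\beta)\ge(1-\eta)Hr\}\big|\Big].$$

By (6), the set in this expression has at most $x(w)/((1-\eta)H)$ elements. It is empty if $x(w)\le b_j$, because $r>b_j$ and $(1-\eta)H\ge1$. Regular blocks have $x(w)\le b_{j+1}$, and $w$ is uniform. ♢

*Claim d.* The expected number of rows of type (d) is at most $4\bar x\ell^{-2}/\eta$.

*Proof of Claim d.* Fix $(u,\beta)\notin P$, condition on $u$, and omit the arguments $u$ and $\beta$. A row of type (d) satisfies

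$$\sum_{r\ne r'}Y_rY_{r'}=Y^2-\sum_rY_r^2\ge Y\big(Y-(1-\eta)H\big)\ge\eta H^2.$$

Two different ranks receive a uniform pair of distinct groups, and their probes are then independent. By the Cauchy–Schwarz inequality,

$$\mathbb E[y_{\iota_r}y_{\iota_{r'}}]=\frac{(\sum_g\bar y_g)^2-\sum_g\bar y_g^2}{B_j(B_j-1)}\le\bar y^2\le\ell^{-2}\bar y.$$

Thus $\mathbb E\sum_{r\ne r'}Y_rY_{r'}\le4H^2\ell^{-2}\bar y$. By Markov's inequality, the row is of type (d) with probability at most $4\ell^{-2}\bar y/\eta$. Now sum over $(u,\beta)$ using (9). ♢

Since $\bar x=O(\ell)$, the bounds in Claims a, b and d are $o(1)$. The lemma follows. □

Let $\hat\Phi_j(x)$ be the average number of satisfied rows over the $M$ sampled tests of level $j$, and put

$$C=(1-7\eta)JHs.$$

We compare $\hat\Phi_j$ with $\Phi_j$ by the margin argument of Schapire et al. [18]. Higher levels depend on more slots but have smaller coefficients, and these two effects offset each other.

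**Lemma 4.** *Fix any filling of the slots. With probability $1-o(1)$, all $j$ and all $x\ge0$ with $e^\top x=C$ satisfy*

$$\hat\Phi_j(x)\le\Phi_j\big(x/(1-2\eta)\big)+3\eta.$$

*Proof.* Fix $j$ and let $T=\lceil C|\Gamma|/(\eta^3b_j)\rceil$. Let $\mathcal X$ be the set of sums of $T$ unit vectors, multiplied by $C/((1-\eta)T)$.

The coefficient of $x_{w,\sigma}$ in a level-$j$ row depends only on $w$ and on the labels of its level-$j$ slots. Hence $\mathcal X$ splits into at most $(s|\Sigma|^{d_j})^T$ classes, such that no level-$j$ row distinguishes two vectors of one class. By (4) and (5), the logarithm of this number is at most

$$\ell^{O(1)}\frac{s}{b_j}d_j=\ell^{O(1)}Q^{h+1}\max\{q_j,Z\}\le\ell^{O(1)}Qs.$$

For a fixed vector, Hoeffding's inequality bounds the probability of $\hat\Phi_j>\Phi_j+\eta$ by $\exp(-2\eta^2M/|\Gamma|^2)$. Since $M=sQ^2$, with probability $1-o(1)$ we have

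$$\hat\Phi_j(x')\le\Phi_j(x')+\eta\qquad\forall\,x'\in\mathcal X.\tag{10}$$

Assume (10), and let $x\ge0$ satisfy $e^\top x=C$. Form $x'\in\mathcal X$ by drawing $T$ variables independently from the distribution $x/C$. Let $a$ be the coefficient vector of any level-$j$ row. The probes of a test lie in distinct blocks, so every entry of $a$ is at most $1/b_j$.

It follows that $(1-\eta)a^\top x'$ is a sum of independent terms in $[0,\eta^3/|\Gamma|]$. Its mean is $a^\top x$, and its variance is at most $\eta^3a^\top x/|\Gamma|$. Chebyshev's inequality gives

$$\begin{aligned}a^\top x\ge1\quad&\Longrightarrow\quad\mathbb P\{a^\top x'<1\}\le\eta/|\Gamma|,\\ a^\top x<1-2\eta\quad&\Longrightarrow\quad\mathbb P\{a^\top x'\ge1\}\le\eta/|\Gamma|.\end{aligned}$$

Applying the first implication, then (10), and then the second implication, we obtain

$$\hat\Phi_j(x)\le\mathbb E\,\hat\Phi_j(x')+\eta\le\mathbb E\,\Phi_j(x')+2\eta\le\Phi_j\big(x/(1-2\eta)\big)+3\eta.\qquad\square$$

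**Proposition 2.** *If the formula is satisfiable, then $v^*\le s$. Otherwise, with probability $1-o(1)$, no feasible point has cost at most $C$.*

*Proof.* Suppose that the formula is satisfiable, and take labelings that satisfy every edge. In each block, set to one the variable that gives each slot the label of its vertex, and set all other variables to zero. The cost is $s$. In every test, the row indexed by the label of $u$ has left-hand side $H_j/H\ge1$. Thus at least $JM$ rows are satisfied.

Now suppose that the formula is unsatisfiable and that the conclusions of Lemmas 2 and 4 hold. Increasing a variable preserves feasibility, so it suffices to consider $x$ with $e^\top x=C$. Then Lemma 3 applies to $x/(1-2\eta)$, and

$$\sum_{j=1}^J\hat\Phi_j(x)\le\frac{(1-7\eta)J}{(1-2\eta)(1-\eta)}+3\eta J+o(1)\le(1-4\eta)J+3\eta J+o(1)<J.$$

Hence $x$ satisfies fewer than $JM$ rows. □

### 2.4 Computational complexity

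**Theorem 3.** *Assume Hypothesis 1. Let $\gamma\in(0,1)$, $\nu\in(0,1]$ and $0<\tau<\tau^*(\gamma,\nu)$. Then CKVLP with $\ln n\le k^\nu$ has no randomized $(\gamma\ln k)$-approximation with running time $O^*(2^{k^\tau})$. This holds even if $c=e$, $m\le2k$, and every nonzero $a_{ij}$ is the reciprocal of an integer at most $k$.*

*Proof.* Choose $\gamma'\in(\gamma,1)$ and $\tau'\in(\tau,1)$ with $\tau'+\gamma'-1<\nu$. Choose $h$ and $\eta$ with $(1-7\eta)(1-1/h)\gamma'>\gamma$. For an integer $S$, put

$$J=\lfloor\gamma'S/h\rfloor,\qquad\omega=\lceil\tau'S\rceil,\qquad\kappa=2+\max\{0,\ \omega+1+hJ-S\}.$$

As $S$ grows, $\kappa/S$ tends to $\max\{0,\tau'+\gamma'-1\}$, which is smaller than both $\nu$ and $\tau'$. We can therefore fix $S$ so that (4) holds and

$$\kappa\le\nu S,\qquad\kappa<\omega,\qquad\tau(S+3)<\omega,\qquad(1-7\eta)(h-1)J>\gamma(S+3).\tag{11}$$

Apply the construction with these constants. By (8), $Q^S\le k\le Q^{S+3}$ and $m\le2k$. Each nonzero coefficient is $1/(Hr)$, where $Hr\le HB_J\le k$. Moreover,

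$$d_j\le Q\max\{1,ZQ^{hJ-S}\}\le Q^{\kappa-1},$$

so $\ln n\le Q^\kappa\le k^\nu$. The instance thus has all the stated properties.

The last inequality in (11) gives $C/s\ge\gamma(S+3)\ln Q\ge\gamma\ln k$. Run the supposed algorithm, and accept the formula if it returns a feasible point of cost at most $C$. By Proposition 2, this decides 3SAT with bounded error.

Finally, $Q<2N^{1/\omega}$. By (11), both $\ln n$ and $k^\tau$ are therefore $O(N^{1-\delta})$ for some $\delta\in(0,1)$. The construction and the algorithm together take time $2^{O(N^{1-\delta})}$, contrary to Hypothesis 1. □

Taking $\nu=1$ gives the following.

**Corollary 4.** *Assume Hypothesis 1. For all $\gamma,\tau\in(0,1)$, CKVLP has no randomized $(\gamma\ln k)$-approximation with running time $O^*(2^{k^\tau})$.*

## 3 Randomized Constraint Deletion

From now on we assume that (1) is feasible. A zero row is always violated, so we delete it and decrease $k$ by one. For every set $I$ of rows, the linear program

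$$v(I)=\min\{c^\top x:\ a_i^\top x\ge1\ \ \forall i\in I,\ x\ge0\}=\max\Big\{\sum_{i\in I}\lambda_i:\ \sum_{i\in I}\lambda_ia_i\le c,\ \lambda\ge0\Big\}\tag{12}$$

then has a finite optimum.

Dual values have been used heuristically to choose constraints for removal [5]. Algorithm 1 uses them as sampling weights. Its analysis follows the pattern of the randomized feedback vertex set algorithm of [4].

**Algorithm 1** Randomized Constraint Deletion

1. Set $I\leftarrow\{1,\dots,m\}$.
2. Repeat $k$ times, stopping early if $v(I)=0$: compute an optimal $\lambda$ in (12), and delete one row from $I$, choosing $i$ with probability $\lambda_i/v(I)$.
3. Return an optimal $x$ in (12).

**Proposition 5.** *For every $\alpha>1$, Algorithm 1 returns a feasible point, whose cost is at most $\alpha v^*$ with probability at least $(1-1/\alpha)^k$. Hence CKVLP has a randomized $(1+\varepsilon)$-approximation with running time $O^*((1+1/\varepsilon)^k)$.*

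*Proof.* At most $k$ rows are deleted, so the output is feasible. Let $x^*$ be optimal for (1), and let $F$ be the set of rows that it violates. Call $I$ *good* if $v(I)\le\alpha v^*$ or if all the deleted rows lie in $F$. The initial set is good.

Deleting a row cannot increase $v(I)$, so the first condition persists once it holds. If $I$ is good and $v(I)>\alpha v^*$, then

$$\sum_{i\in I\setminus F}\lambda_i\le\sum_{i\in I}\lambda_ia_i^\top x^*\le c^\top x^*<v(I)/\alpha.$$

The next deleted row therefore lies in $F$ with probability at least $1-1/\alpha$. It follows that the final set is good with probability at least $(1-1/\alpha)^k$.

If the algorithm stops early, its output has cost zero. If it deletes $k$ rows of $F$, then it has deleted all of $F$, and $v(I)\le v^*$. So a good final set always has $v(I)\le\alpha v^*$. For the last assertion, take $\alpha=1+\varepsilon$ and keep the best of $\lceil2(1+1/\varepsilon)^k\rceil$ independent runs. □

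## 4 Rounding with Sparse Patterns

In this section we show that enumerating sets of $O(t)$ variables gives a ratio close to $\ln(k/t)$. Fix an integer $t\ge1$ and put

$$\rho=\ln(2+k/t),\qquad\varepsilon=1/\lceil1+\sqrt\rho\,\rceil\le1/2.$$

A variable of cost zero can satisfy every row in which it occurs, so we remove it together with those rows. After scaling the other variables we have $c=e$. We may assume that $k<m$, since otherwise $x=0$ is optimal.

Let $\underline a$ and $\overline a$ be the smallest and largest positive coefficients. Then $1/\overline a\le v^*\le m/\underline a$. By trying polynomially many values and keeping the best feasible output, we may assume that we know a number $B$ with $v^*\le B\le(1+\varepsilon)v^*$.

We begin by scaling a relaxed solution, as in [1, 20]. Let $(x^0,z^0)$ be optimal for the LP relaxation of (2), and let $R=\{i:z_i^0>1/2\}$. Then $|R|\le2k$. The vector $2x^0$ costs at most $2B$ and satisfies all rows outside $R$. It remains to satisfy

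$$p:=|R|-k\le k$$

rows of $R$. If $p\le0$ we return $2x^0$, so assume that $p\ge1$.

### 4.1 The pattern relaxation

Call a coefficient $a_{ij}$ *large* if $a_{ij}>\varepsilon t/B$, and *small* otherwise. Let $e_j$ denote the $j$-th unit vector.

**Definition 1.** *A* spike *is a vector $e_j/a_{ij}$, where $i\in R$ and $a_{ij}$ is large. A* bundle *is a vector $\frac{B}{4\varepsilon t}(e_{j_1}+\dots+e_{j_{8t}})$, where indices may repeat. A* pattern *is a spike or a bundle.*

The set $\mathcal G$ of patterns has at most $mn+n^{8t}$ elements, and each pattern costs at most $2B/\varepsilon$. Consider the linear program

$$\begin{aligned}\min\quad&\sum_{g\in\mathcal G}(e^\top g)\,\xi_g\\ \text{s.t.}\quad&y_i\le a_i^\top x,\qquad y_i\le\sum_{g:\ a_i^\top g\ge1}\xi_g\qquad\forall\,i\in R,\\ &e^\top x\le B,\qquad\sum_{i\in R}y_i\ge p,\\ &x\ge0,\quad\xi\ge0,\quad y\in[0,1]^R.\end{aligned}\tag{13}$$

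**Lemma 5.** *The program (13) is feasible, and its optimal value is at most $\Lambda B$, where*

$$\Lambda=\frac4\varepsilon+\frac{1+\ln(1+k/(\varepsilon t))}{1-\varepsilon}.$$

*Proof.* An optimal solution of (1) satisfies some set $R^*\subseteq R$ of $p$ rows. The covering LP on $R^*$ has a basic optimal solution with at most $p\le k$ nonzero entries and cost in $(0,B]$. Scale it up to a vector $x$ of cost $B$, and let $y$ be the indicator vector of $R^*$.

For each $i\in R^*$, either the small coefficients contribute at least $\varepsilon$ to $a_i^\top x$, or the large ones contribute at least $1-\varepsilon$. We construct weights for the two cases and let $\xi$ be their sum.

*Small coefficients.* We sparsify by sampling, as in [2]. Form a random bundle $g$ by drawing its $8t$ indices independently from $x/B$. In a row $i$ of the first kind, the contribution of the small coefficients to $a_i^\top g$ is a sum of independent terms in $[0,1/4]$. Its mean $\zeta$ is at least $2$, and its variance is at most $\zeta/4$. By Chebyshev's inequality,

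$$\mathbb P\{a_i^\top g<1\}\le\frac{\zeta/4}{(\zeta/2)^2}\le\frac12.$$

Give each bundle twice its probability as weight. The bundles satisfying row $i$ then have total weight at least one, and the total cost is $4B/\varepsilon$.

*Large coefficients.* Let $\hat x=x/(1-\varepsilon)$ and $D=B/(\varepsilon t)$. For each $j$ with $x_j>0$, let $\theta_1<\dots<\theta_q<D$ be the heights of the spikes in coordinate $j$, if there are any. Put $\theta_0=0$ and $F(\theta)=\min\{1,\hat x_j/\theta\}$. Give the spike $\theta_le_j$ the weight $F(\theta_l)-F(\theta_{l+1})$ if $l<q$, and the weight $F(\theta_q)$ if $l=q$.

If $a_{ij}$ is large, then the spikes in coordinate $j$ that satisfy row $i$ have total weight $\min\{1,a_{ij}\hat x_j\}$. For a row of the second kind, these numbers sum to at least one. The cost in coordinate $j$ is

$$\sum_{l=1}^q(\theta_l-\theta_{l-1})F(\theta_l)\le\int_0^DF(\theta)\,d\theta\le\psi(\hat x_j),\qquad\psi(u):=u\big(1+\ln(1+D/u)\big).$$

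The function $\psi$, with $\psi(0)=0$, is concave, and $\hat x$ has at most $k$ nonzero entries. By Jensen's inequality, the spikes cost at most

$$k\,\psi\Big(\frac{B}{(1-\varepsilon)k}\Big)\le\frac{B}{1-\varepsilon}\Big(1+\ln\Big(1+\frac k{\varepsilon t}\Big)\Big).\qquad\square$$

### 4.2 Solution quality

Algorithm 2 treats rows with large and small $y_i$ separately, as Inamdar and Varadarajan [11] do for partial set cover.

**Algorithm 2** Pattern Rounding

1. Compute an optimal solution $(x,y,\xi)$ of (13).
2. Let $R'=\{i\in R:y_i\ge\varepsilon\}$, $r=p-|R'|$ and $I=R\setminus R'$.
3. While fewer than $r$ rows have been removed from $I$: among the patterns that satisfy a row of $I$, choose $g$ minimizing $e^\top g/|\{i\in I:a_i^\top g\ge1\}|$, and remove the rows that it satisfies from $I$.
4. Return the sum of $2x^0$, $x/\varepsilon$ and the chosen patterns.

**Theorem 6.** *For every integer $t$ with $1\le t\le k$, CKVLP has a deterministic approximation algorithm with running time $O^*(n^{O(t)})$ and ratio $\rho+O(\sqrt\rho)$, where $\rho=\ln(2+k/t)$.*

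*Proof.* The running time follows from the size of (13). The vector $x/\varepsilon$ costs at most $B/\varepsilon$ and satisfies the rows of $R'$. If $r\le0$, no pattern is needed.

Suppose that $r>0$. Initially $\sum_{i\in I}y_i\ge r$, and every $i\in I$ has $y_i<\varepsilon$. As long as fewer than $r$ rows have been removed, we therefore have

$$\sum_{g\in\mathcal G}\xi_g\,|\{i\in I:a_i^\top g\ge1\}|\ \ge\ \sum_{i\in I}y_i\ \ge\ (1-\varepsilon)r.$$

Thus step 3 can always choose a pattern. By Lemma 5, the chosen pattern costs at most $\Lambda B/((1-\varepsilon)r)$ per row removed. The patterns before the last one remove fewer than $r$ rows, so together they cost at most $\Lambda B/(1-\varepsilon)$. The last pattern costs at most $2B/\varepsilon$.

The output satisfies all rows outside $R$ and at least $p$ rows of $R$, so it is feasible. Its cost is at most

$$(1+\varepsilon)\Big(2+\frac3\varepsilon+\frac\Lambda{1-\varepsilon}\Big)v^*.$$

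Since $\ln(1+k/(\varepsilon t))\le\rho+\ln(1/\varepsilon)$, the ratio is at most $\rho+O(\varepsilon\rho+1/\varepsilon)=\rho+O(\sqrt\rho)$. □

Together, the two algorithms match Theorem 3.

**Theorem 7.** *Let $\gamma\in(0,1)$, $\nu\in(0,1]$ and $\tau>\tau^*(\gamma,\nu)$. Then CKVLP with $\ln n\le k^\nu$ has a randomized $(\gamma\ln k)$-approximation with running time $O^*(2^{k^\tau})$.*

*Proof.* If $\tau>1$, Proposition 5 gives the ratio $2$ in time $O^*(2^k)$. Otherwise $1-\gamma+\nu<\tau\le1$. Choose a rational $\chi$ with $1-\gamma<\chi<\tau-\nu$, and apply Theorem 6 with $t=\lceil k^\chi\rceil$. The ratio is $(1-\chi+o(1))\ln k$, which is at most $\gamma\ln k$ for large $k$. The running time is $O^*(\exp(O(k^{\chi+\nu})))$, which is $O^*(2^{k^\tau})$. □

## 5 Concluding Remarks

Under Hypothesis 1, we have determined the exponent of the time needed to approximate CKVLP within $\gamma\ln k$ when $\ln n\le k^\nu$, for all $0<\gamma<1$ and $0<\nu\le1$. There are two regimes. If $\gamma\le\nu$, the exponent is $1$, and in time $O^*(2^{O(k)})$ one can already obtain any fixed ratio above one. If $\gamma>\nu$, enumerating sparse patterns is faster, and the exponent falls to $1-\gamma+\nu$.

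Two questions remain. Our hard instances have superpolynomially many variables in terms of $k$. For $n\le k^{O(1)}$, Theorem 6 attains every exponent above $1-\gamma$, but we have not proved a matching lower bound for that class. Also, our reduction is randomized. A deterministic version would give the lower bound for deterministic algorithms under the deterministic form of Hypothesis 1.
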